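# On the restart length of preconditioned GMRES for three-by-three block saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslani, Salkuyeh and Beik introduced a preconditioner for three-by-three block saddle point systems that depends on an approximation $S$ of the Schur complement $\Sigma$. We determine exactly which restart lengths $s$ make right-preconditioned GMRES($s$) converge for all systems with $\mu S\preceq\Sigma\preceq\theta S$. The preconditioner is applied exactly, the initial guess satisfies the first and third block equations, and the remaining residual is measured in the $S^{-1}$-norm. For odd $s$ the necessary and sufficient condition is
$$1+\sqrt{\mu\theta}<\left(\frac{\sqrt\theta+\sqrt\mu}{\sqrt\theta-\sqrt\mu}\right)^{s+1},$$
and it holds for every $\mu$ precisely when $\theta\le 2s+2$. For even $s$ the exact condition involves the root of one scalar equation. Strictly beyond these thresholds the method fails on an open set of problems, although all eigenvalues of the preconditioned matrix are real and positive. We also give a convergence rate for arbitrary initial guesses in a weighted norm, for longer restarts that are still of order $\theta$.

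## 1 Introduction

We are concerned with the linear system
$$\mathcal B\mathbf x\equiv\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b,\tag{1}$$
in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. Such systems occur in quadratic programming, least squares problems and discretizations of Maxwell's equations; see [1] and its references.

Let $S$ be an SPD approximation of $\Sigma=BA^{-1}B^T$. Huang and Ma [12] and Aslani, Salkuyeh and Beik [1] studied, respectively, the preconditioners
$$\mathcal P_D=\begin{pmatrix}A&0&0\\0&S&0\\0&0&CS^{-1}C^T\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}A&B^T&0\\0&S&-C^T\\0&C&0\end{pmatrix}.$$
It is proved in [1] that $\mathcal P^{-1}\mathcal B$ has real positive eigenvalues, and that the stationary iteration induced by $\mathcal P$ converges if $\Sigma\prec2S$. The experiments there use full GMRES with right preconditioning. Balani et al. [2] later reported more than a hundred iterations for an inexact version of $\mathcal P$ with random solutions, and ran out of memory on their largest problem. Restarting is therefore of practical interest.

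One reason given in [1] for the signs in (1) is that $\mathcal B+\mathcal B^T$ is positive semidefinite, which is said to make every restart length convergent. Without preconditioning this is true for $s\ge2$. Indeed, if $\mathbf r\ne0$ and $\mathbf r^T\mathcal B\mathbf r=0$, then $\mathcal B^T\mathbf r=-\mathcal B\mathbf r$, so $\mathbf r^T\mathcal B^2\mathbf r<0$. Hence no cycle stagnates, and compactness of the unit sphere gives convergence. (GMRES(1) stagnates whenever the first block of the residual is zero.)

We ask which restart lengths remain reliable once $\mathcal P$ is applied. In other words, what replaces the constant 2 in $\Sigma\prec2S$ for GMRES($s$)?

Eigenvalues alone cannot decide such a question [11, 19]. Sufficient conditions are available when the matrix has a definite symmetric part [6], or when a polynomial in it without constant term does [10, 17]. More recently, Embree [8] and Chen and Greif [4] obtained bounds for saddle point matrices whose field of values contains the origin. These are again sufficient conditions.

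The closest earlier work is that of Rozložník and Simoncini [16] on constraint preconditioners [14, 15]. They use a special initial guess to reduce the problem to a matrix of the same form as our matrix $T$ in Section 2, and they show that scaling strongly affects the residuals. The projected methods in [5, 9] minimize only a seminorm of the residual and are not subject to the failure studied here. To our knowledge, the exact restart length needed by standard GMRES has not been determined for $\mathcal P$ or for constraint preconditioners.

Call an initial guess *feasible* if it satisfies the first and third block equations of (1). The vector $\mathcal P^{-1}\mathbf b$ is feasible, since $\mathcal P$ and $\mathcal B$ share those block rows. For feasible initial guesses and the $S^{-1}$-norm, we prove that GMRES($s$) converges for all systems with $\Sigma\preceq\theta S$ if and only if $\theta\le\theta_s$, where the first values of $\theta_s$ are as follows (decimals are rounded).

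| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\theta_s$ | 4 | 5 | 8 | 9.45 | 12 | 13.62 | 16 | 17.71 |

Thus a restart length of about $\theta/2$ suffices however ill-conditioned $S^{-1}\Sigma$ is. We also find the exact criterion when a lower bound $\mu S\preceq\Sigma$ is known. If $S$ is a multiple of the identity, as in the first two examples of [1], these are statements about ordinary Euclidean GMRES($s$) from a feasible initial guess.

Section 2 reduces the iteration to a matrix of order $m$ and gives tests for convergence and failure. Section 3 contains the main theorems. Section 4 discusses the choice of $S$, the initial guess and the norm. Examples and conclusions follow in Sections 5 and 6.

All matrices are real and the arithmetic is exact. We write $(x;y;z)$ for a stacked column vector and $\|\cdot\|$ for the Euclidean norm. For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semidefinite (definite). The space of real polynomials of degree at most $k$ is $\mathbb P_k$.

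## 2 The restarted iteration scheme

Unless stated otherwise, GMRES($s$) is right-preconditioned by $\mathcal P$ and minimizes $\|\mathbf r\|_D=\|\mathcal P_D^{-1/2}\mathbf r\|$. For $0<\mu<\theta$, let $\mathcal C(\mu,\theta)$ be the class of all $(A,B,C,S)$ as above, of any dimensions, with
$$\mu S\preceq\Sigma\preceq\theta S.$$
We call $s\ge1$ *safe* for $(\mu,\theta)$ if GMRES($s$) converges for every member of this class, every $\mathbf b$ and every feasible initial guess.

We use the scaling by $\mathcal P_D$ that appears in [1]. Put
$$\hat B=S^{-1/2}BA^{-1/2},\quad \hat C=(CS^{-1}C^T)^{-1/2}CS^{-1/2},\quad K=\hat B\hat B^T,\quad E=I-K.$$
Since $\hat C\hat C^T=I$, the matrix $\Pi=I-\hat C^T\hat C$ is the orthogonal projector onto the null space of $\hat C$. Define
$$G=E\Pi,\qquad T=I-G,\qquad F=(\hat B\ \ E\Pi\ \ E\hat C^T).$$

**Lemma 1.** *The matrix $\mathcal G=I-\mathcal P_D^{-1/2}\mathcal B\mathcal P^{-1}\mathcal P_D^{1/2}$ satisfies*
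$$\mathcal G^{j+1}\mathbf r=(0;G^jF\mathbf r;0),\qquad j\ge0.\tag{2}$$
*From a feasible initial guess, all residuals of GMRES($s$) have the form $(0;S^{1/2}r;0)$, where the vectors $r$ are the residuals of Euclidean GMRES($s$) for $T$.*

*Proof.* Let $\mathbf r=(r_1;r_2;r_3)$. The scaled system $\mathcal P_D^{-1/2}\mathcal P\mathcal P_D^{-1/2}(x;y;z)=\mathbf r$ reads
$$x+\hat B^Ty=r_1,\qquad y-\hat C^Tz=r_2,\qquad \hat Cy=r_3.$$
Hence $y=\Pi r_2+\hat C^Tr_3$. Applying the scaled matrix $\mathcal P-\mathcal B$ gives
$$\mathcal G\mathbf r=(0;\hat Bx+y;0)=(0;\hat Br_1+Ey;0)=(0;F\mathbf r;0).$$
In particular $\mathcal G(0;r;0)=(0;Gr;0)$. Both assertions follow. ∎

From now on we write
$$\alpha=1-\mu,\qquad \beta=\theta-1,$$
$$\omega(\lambda)=(\alpha-\lambda)(\lambda+\beta),\qquad W(\lambda)=\lambda^2+\omega(\lambda)=\alpha\beta-(\beta-\alpha)\lambda.$$
On $\mathcal C(\mu,\theta)$ the spectrum of $E$ lies in $[-\beta,\alpha]$. If $\Pi=0$, then $G=0$ and the convergence bounds below are trivial. Otherwise write $\Pi=ZZ^T$ with $Z^TZ=I$, and put $M=Z^TEZ$. The spectrum of $M$ lies in the same interval, and for every polynomial $u$,
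$$Gu(G)=EZu(M)Z^T.\tag{3}$$

The polynomials in $T$ of degree at most $s$ without constant term are exactly the matrices
$$Q_u=u(1)I-Gu(G),\qquad u\in\mathbb P_{s-1}.$$
A cycle leaves $r$ unchanged if and only if $r^TQ_ur=0$ for all such $u$.

The next lemma combines the polynomial test of [10, 17] with the variance inequality of Bhatia and Davis [3].

**Lemma 2.** *Suppose that $u\in\mathbb P_{s-1}$ satisfies $u(1)>1$ and*
$$\Psi_u(\lambda):=\lambda u(\lambda)+\tfrac14\omega(\lambda)u(\lambda)^2\le1\quad\text{on }[-\beta,\alpha].\tag{4}$$
*Then $s$ is safe for $(\mu,\theta)$. Each cycle from a feasible guess multiplies the residual norm by at most a constant $\rho<1$ depending only on $u,\mu,\theta$.*

*Proof.* Write $r=Zy+r_\perp$ with $\Pi r_\perp=0$, and let $v=u(M)y$. Since $E^2\preceq W(E)$ and $W$ is affine,
$$\|(I-\Pi)EZv\|^2=\|EZv\|^2-\|Mv\|^2\le v^T\omega(M)v.$$
By (3) and (4),
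$$r^TGu(G)r=y^TMv+r_\perp^T(I-\Pi)EZv\le y^T\Psi_u(M)y+\|r_\perp\|^2\le\|r\|^2.$$
Thus $r^TQ_ur\ge(u(1)-1)\|r\|^2$. Also
$$\|Q_u\|\le R:=u(1)+\max\{|\alpha|,|\beta|\}\max_{[-\beta,\alpha]}|u|.$$
Minimizing $\|r-tQ_ur\|$ over $t\in\mathbb R$ gives the result with $\rho^2=1-(u(1)-1)^2/R^2$. ∎

Exact stagnation might be destroyed by a small perturbation. However, Embree's computations [7] show whole regions of initial residuals for which restarted GMRES fails. The following test guarantees this behavior.

**Lemma 3.** *Let $T_*$ be a square matrix and $r_*\ne0$. Suppose that every nonzero $q\in\mathbb P_s$ with $q(0)=0$ satisfies*
$$r_*^Tq(T_*)r_*=0,\qquad |r_*^Tq(T_*)^2r_*|<\|q(T_*)r_*\|^2.\tag{5}$$
*Then for all $(T,r)$ near $(T_*,r_*)$, the residuals of Euclidean GMRES($s$) for $T$, started at $r$, stay bounded away from zero.*

*Proof.* Put
$$X=(Tr,\dots,T^sr),\quad \phi=X^Tr,\quad Y=X^TX,\quad H=(r^TT^{i+j}r)_{i,j=1}^s.$$
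A star denotes values at $(T_*,r_*)$. By (5), $\phi_*=0$, $Y_*\succ0$ and $-Y_*\prec H_*\prec Y_*$. Hence $H_*Y_*^{-1}$ is a strict contraction in the norm $|\phi|=\|Y_*^{-1/2}\phi\|$.

Near $(T_*,r_*)$, one cycle gives $r^+=r-Xw$ with $w=Y^{-1}\phi$. Expanding $(r^+)^TT^ir^+$ yields
$$\phi^+=\phi-Yw-Hw+O(\|w\|^2)=-HY^{-1}\phi+O(|\phi|^2).$$
So there are $0<\varepsilon<\|r_*\|$, $0<\kappa<1$ and $R>0$ such that
$$|\phi^+|\le\kappa|\phi|,\qquad \|r^+-r\|\le R|\phi|$$
whenever $\|T-T_*\|<\varepsilon$ and $\|r-r_*\|<\varepsilon$. For such $T$, the condition
$$\|r-r_*\|+\frac{R|\phi|}{1-\kappa}<\varepsilon$$
is preserved by each cycle. It holds near $(T_*,r_*)$ and implies $\|r\|>\|r_*\|-\varepsilon$. ∎

## 3 The safe restart lengths and their analysis

We first define the thresholds. Put $N=2s+1$. For odd $s$, let $\theta_s=2s+2$.

For even $s$, consider $\tau(\delta)=\tan\delta\cot N\delta$ on $(\pi/N,3\pi/(2N))$. Its logarithmic derivative $2/\sin2\delta-2N/\sin2N\delta$ is negative, so $\tau$ decreases from $+\infty$ to $0$. Let $\delta_*$ be the solution of $\tau(\delta_*)=N$, and set
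$$\theta_s=1-\frac{\sin\delta_*}{\sin N\delta_*}.$$

**Lemma 4.** *We have $\theta_2=5$, and $2s+1\le\theta_s<2s+2$ for every even $s$.*

*Proof.* By definition,
$$(\theta_s-1)\sin N\delta_*=-\sin\delta_*,\qquad(\theta_s-1)\cos N\delta_*=-N\cos\delta_*.\tag{6}$$
Hence $(\theta_s-1)^2=N^2-(N^2-1)\sin^2\delta_*<N^2$. For $N=5$, the equation $\tan\delta=5\tan5\delta$ gives $\tan^2\delta_*=3/5$, so $\theta_2=5$. For $N\ge9$,
$$N\delta_*=\pi+\arctan(N^{-1}\tan\delta_*)<\pi+\tfrac19.$$
Therefore $(\theta_s-1)^2>N^2-11>(N-1)^2$. ∎

Now let $\theta\ge\theta_s$ and $0\le\mu<\theta$, so that $|\alpha|<\beta$. We allow $\mu=0$ in this scalar construction. For odd $s$, put $\delta_0=0$ and $c=\beta$. For even $s$, define $\delta_0$ and $c$ by
$$\beta\sin N\delta_0+\alpha\sin\delta_0=0,\qquad \frac{\pi}{2N}<\delta_0<\frac{3\pi}{2N},\qquad c=-\frac{\beta\cos N\delta_0}{\cos\delta_0}.\tag{7}$$
A root exists because the function $\beta\sin N\delta+\alpha\sin\delta$ changes sign on this interval. At any root, $c>0$ and $\beta^2=c^2\cos^2\delta_0+\alpha^2\sin^2\delta_0$, so $c>\beta$. The derivative there is $(\alpha-Nc)\cos\delta_0<0$, so the root is unique.

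For both parities,
$$c\cos\delta_0+i\alpha\sin\delta_0=(-1)^{s+1}\beta e^{iN\delta_0}.\tag{8}$$
Finally, define
$$\gamma(z)=\tfrac12z^s\big(c+\alpha-(c-\alpha)z\big),\qquad L=\frac{c^2-\alpha^2}{\beta-\alpha},\qquad \zeta=\frac{\sqrt{L+\mu}-\sqrt\mu}{\sqrt{L+\mu}+\sqrt\mu},$$
and
$$\Lambda_s(\mu,\theta)=\gamma(\zeta).$$
Note that $\gamma(1)=\alpha$ and $\gamma'(1)=(N\alpha-c)/2$.

**Lemma 5.** *If $\mu=0$ and $\theta=\theta_s$, then $c=N$. If $\theta>\theta_s$, there is $N'>N$, independent of $\mu$, such that $c\ge N'\alpha$. In particular, $c>N\alpha$ in this case.*

*Proof.* For odd $s$ both claims are immediate, with $N'=\beta$. For even $s$ the first follows from (6).

For the second, we may assume $0<\alpha\le1$, because $c>0$. Since $\theta>\theta_s$, we have $\beta\sin N\delta_*+\sin\delta_*<0$. The same inequality holds at some $\delta'\in(\pi/N,\delta_*)$. The function in (7) is then positive at $\pi/N$ and negative at $\delta'$, so $\pi/N<\delta_0<\delta'$. Thus $c/\alpha=\tau(\delta_0)>\tau(\delta')=:N'>N$. ∎

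We next construct the best polynomial for Lemma 2. The construction adapts the Bernstein–Szegő polynomials [18, §2.6]. The alternation property is of the kind studied by Karlin [13].

**Lemma 6.** *Let $\theta\ge\theta_s$ and $0\le\mu<\theta$. There is $u\in\mathbb P_{s-1}$ satisfying (4) with the following properties.*

*(i) If $\mu=0$ and $\theta=\theta_s$, then $u(1)=1$.*

*(ii) If $\mu>0$ and $\theta>\theta_s$, then $u(1)-1$ is a positive multiple of $1-\Lambda_s(\mu,\theta)$.*

*(iii) Under the assumptions of (ii), there are points $-\beta\le\lambda_1<\dots<\lambda_s<\alpha$ with $\Psi_u(\lambda_j)=1$ and $(-1)^{s-j}u(\lambda_j)>0$.*

*Proof.* For $z\ne0$, put $\lambda=\alpha+L(1-z)^2/(4z)$. This is an affine function of $z+1/z$. Hence there is $V\in\mathbb P_{s+1}$ with
$$\gamma(z)+\gamma(1/z)=2V(\lambda).$$
Direct multiplication gives
$$\gamma(z)\gamma(1/z)=\alpha^2-(\beta-\alpha)(\lambda-\alpha)=W(\lambda).$$

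For $z=-e^{-2i\delta}$ with $0\le\delta\le\pi/2$, we have $\lambda=\alpha-L\cos^2\delta$ and
$$\gamma(z)=\Gamma(\delta):=(-1)^se^{-iN\delta}(c\cos\delta+i\alpha\sin\delta).$$
Thus $V=\operatorname{Re}\Gamma$ and $W=|\Gamma|^2$ on $[\alpha-L,\alpha]$. By (8), $\Gamma(\delta_0)=-\beta$. Since $W$ is injective and $W(-\beta)=\beta^2$, the value $\delta_0$ corresponds to $\lambda=-\beta$.

It follows that $V(-\beta)=-\beta$. Also $V(\alpha)=\gamma(1)=\alpha$. We can therefore define $u\in\mathbb P_{s-1}$ by
$$V(\lambda)=\lambda+\tfrac12\omega(\lambda)u(\lambda).$$
Then
$$\omega\,(1-\Psi_u)=W-V^2=(\operatorname{Im}\Gamma)^2\ge0\quad\text{on }[\alpha-L,\alpha].\tag{9}$$
This interval contains $[-\beta,\alpha]$, and (4) follows, at the endpoints by continuity. We also have
$$(1-\gamma(z))(1-\gamma(1/z))=1-2V+W=(1-\lambda)^2+\omega(\lambda)(1-u(\lambda)).\tag{10}$$

(i) Here $\gamma(1)=1$, and $\gamma'(1)=0$ by Lemma 5. As $z\to1$, the left side of (10) is $O(|1-z|^4)=O(|1-\lambda|^2)$. Since $\omega$ has a simple zero at $1$, we get $u(1)=1$.

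(ii) The point $z=\zeta\in(0,1)$ corresponds to $\lambda=1$, and $\omega(1)=-\mu\theta$. So (10) becomes
$$\mu\theta\,(u(1)-1)=(1-\Lambda_s)(1-\gamma(1/\zeta)).$$
We have $\gamma'(1)<0$ by Lemma 5, and $c>\alpha$, so $\gamma$ decreases on $[1,\infty)$. Thus $\gamma(1/\zeta)<\alpha<1$.

(iii) For $0\le\delta<\pi/2$, write $\Gamma=(-1)^s|\Gamma|e^{-i\chi}$, where
$$\chi(\delta)=N\delta-\arctan\Big(\frac\alpha c\tan\delta\Big).$$
We claim that $\chi>s\pi$ just to the left of $\pi/2$. If $\alpha\le0$, this follows from $\chi\ge N\delta$. If $\alpha>0$, it follows because $\chi\to s\pi$ and $\chi'\to N-c/\alpha<0$ as $\delta\to\pi/2$.

For odd $s$, $\chi(\delta_0)=0$. For even $s$, (8) shows that $\chi(\delta_0)$ is an odd multiple of $\pi$, and the range in (7) forces $\chi(\delta_0)=\pi$. The intermediate value theorem gives
$$\delta_0\le\delta_1<\dots<\delta_s<\pi/2,\qquad\chi(\delta_j)=j\pi,$$
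with $\delta_1=\delta_0$ exactly when $s$ is even. Put $\lambda_j=\alpha-L\cos^2\delta_j$.

If $\delta_j>\delta_0$, then $\omega(\lambda_j)>0$, and (9) gives $\Psi_u(\lambda_j)=1$. Moreover $V(\lambda_j)=(-1)^{s-j}\sqrt{W(\lambda_j)}$ and $\sqrt{W(\lambda_j)}>|\lambda_j|$. Hence $u(\lambda_j)$ has sign $(-1)^{s-j}$.

It remains to treat $\lambda_1=-\beta$ for even $s$. This point is interior to $[\alpha-L,\alpha]$, and $\omega$ changes sign there. By (9), $\Psi_u(-\beta)=1$. So $u(-\beta)=-1/\beta<0$, as required. ∎

**Theorem 1.** *Let $s\ge1$ and $0<\mu<\theta$.*

*(a) If $\theta\le\theta_s$, then $s$ is safe for $(\mu,\theta)$.*

*(b) If $\theta>\theta_s$, then $s$ is safe for $(\mu,\theta)$ if and only if $\Lambda_s(\mu,\theta)<1$.*

*(c) For fixed $\theta>\theta_s$, we have $\Lambda_s(\mu,\theta)>1$ for all sufficiently small $\mu$.*

*Whenever $s$ is safe, each cycle from a feasible guess multiplies the residual norm by at most a constant $\rho(s,\mu,\theta)<1$, independent of the dimensions.*

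*Proof.* (a) By enlarging the class, assume $\theta=\theta_s$. Take $u$ from Lemma 6(i), which satisfies (4) with $\alpha=1$. Replacing $\alpha=1$ by $\alpha=1-\mu$ lowers $\Psi_u$ by $\mu(\lambda+\beta)u^2/4$. Also $\Psi_u=0$ at the zeros of $u$. Hence the new function satisfies $\Psi_u<1$ on $(-\beta,\alpha]$ and $\Psi_u(-\beta)\le1$. Now
$$\Psi_{u+\varepsilon}=\Psi_u+\varepsilon\big(\lambda+\tfrac12\omega u\big)+\tfrac14\varepsilon^2\omega,$$
and the coefficient of $\varepsilon$ equals $-\beta<0$ at $\lambda=-\beta$. So $u+\varepsilon$ satisfies (4) for small $\varepsilon>0$, and Lemma 2 applies.

(b) Let $u$ be the polynomial of Lemma 6. If $\Lambda_s<1$, then $u(1)>1$ and Lemma 2 applies. Suppose that $\Lambda_s\ge1$, so that $u(1)\le1$. We construct a stagnating problem from blocks of order two.

Call $(\lambda,\eta)$ a *pair* if $\lambda\in[-\beta,\alpha]$ and $\eta^2-\lambda\eta-\omega(\lambda)/4=0$. Associate with it the matrices
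$$E_\lambda=\begin{pmatrix}\lambda&\sqrt{\omega(\lambda)}\\\sqrt{\omega(\lambda)}&\alpha-\beta-\lambda\end{pmatrix},\qquad G_\lambda=E_\lambda\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
The eigenvalues of $E_\lambda$ are $\alpha$ and $-\beta$. The number $\eta$ is an eigenvalue of $(G_\lambda+G_\lambda^T)/2$; let $v$ be a unit eigenvector. Since $G_\lambda^2=\lambda G_\lambda$, every polynomial $p$ satisfies
$$v^TG_\lambda p(G_\lambda)v=\eta\,p(\lambda).$$

Given finitely many pairs $(\lambda_j,\eta_j)$ with weights $\nu_j\ge0$ of sum 1, set
$$E=\bigoplus_jE_{\lambda_j},\quad A=(I-E)^{-1},\quad B=S=I,\quad C=\bigoplus_j(0\ \ 1),\quad r=\bigoplus_j\sqrt{\nu_j}\,v_j.\tag{11}$$
This system belongs to $\mathcal C(\mu,\theta)$, and $G=\bigoplus_jG_{\lambda_j}$. The vector $r$ is stagnant if and only if
$$\sum_j\nu_j\eta_j\,p(\lambda_j)=p(1)\quad\text{for all }p\in\mathbb P_{s-1}.\tag{12}$$

Take the points of Lemma 6(iii) and put $\eta_j=1/u(\lambda_j)$. These form pairs because $\Psi_u(\lambda_j)=1$. Lagrange interpolation gives
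$$p(1)=\sum_{j=1}^s\ell_jp(\lambda_j)\quad(p\in\mathbb P_{s-1}),\qquad \ell_j=\prod_{k\ne j}\frac{1-\lambda_k}{\lambda_j-\lambda_k}.\tag{13}$$
All nodes are less than 1, so $\ell_j$ has sign $(-1)^{s-j}$. Thus the weights $\nu_j=\ell_ju(\lambda_j)$ are positive, and their sum is $u(1)\le1$.

Add the pair $(\alpha,0)$ with weight $1-u(1)$. Then (12) holds. For $\mathbf b=(0;r;0)$ the zero vector is feasible, and GMRES($s$) never leaves it.

(c) For $0<\mu<1$ we have $\beta\le c\le\beta/\cos(3\pi/10)$. Hence $L$ is bounded above and away from zero, and $1-\zeta=2\sqrt{\mu/L}+O(\mu)$. Taylor's formula and Lemma 5 give
$$\Lambda_s=\alpha+\tfrac12(c-N\alpha)(1-\zeta)+O(\mu)\ge1+(N'-N)\sqrt{\mu/L}+O(\mu).$$
This exceeds 1 for small $\mu$.

The last assertion holds because every safe case was obtained from Lemma 2. ∎

For odd $s$ the criterion is explicit, and it locates the shortest safe restart length to within one.

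**Corollary 1.** *Let $0<\mu<\theta$ and*
$$\sigma=\log\big(1+\sqrt{\mu\theta}\big)\Big/\log\frac{\sqrt\theta+\sqrt\mu}{\sqrt\theta-\sqrt\mu}.$$
*An odd $s$ is safe for $(\mu,\theta)$ if and only if $s+1>\sigma$. The shortest safe restart length is $2\lfloor\sigma/2\rfloor$ or $2\lfloor\sigma/2\rfloor+1$.*

*Proof.* Let $s$ be odd and $\theta>2s+2$. Then $c=\theta-1$ and $L=\theta-\mu$, so
$$\Lambda_s=\tfrac12\zeta^{s+1}\Big(\frac{\theta-\mu}{\zeta}-\theta-\mu+2\Big)=\big(1+\sqrt{\mu\theta}\big)\left(\frac{\sqrt\theta-\sqrt\mu}{\sqrt\theta+\sqrt\mu}\right)^{s+1}.$$
Now apply Theorem 1(b).

The numerator of $\sigma$ is less than $\sqrt{\mu\theta}$ and its denominator exceeds $2\sqrt{\mu/\theta}$, so $\sigma<\theta/2$. For $\theta\le2s+2$ the stated condition therefore holds, in agreement with Theorem 1(a).

Finally, if $s$ is safe then so is $s+1$, by the uniform bound on one cycle. ∎

The next theorem shows that failure is not confined to exceptional data. We regard $(A,B,C,S,\mathbf b)$ as a point of the Euclidean space in which $A$ and $S$ are symmetric.

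**Theorem 2.** *Let $0<\mu<\theta$, $\theta>\theta_s$ and $\Lambda_s(\mu,\theta)>1$. For $n=m=6s+2$ and $l=3s+1$, there is a nonempty open set of data, with $(A,B,C,S)\in\mathcal C(\mu,\theta)$, on which GMRES($s$) started at $\mathcal P^{-1}\mathbf b$ does not converge to the solution.*

*Proof.* Now $u(1)<1$, so the pair $(\alpha,0)$ in the preceding construction has positive weight. Choose distinct $\xi_1,\dots,\xi_s\in(-\beta,\alpha)$. Each $\xi_k$ belongs to two pairs $(\xi_k,\eta_k^\pm)$, with $\eta_k^-<0<\eta_k^+$. Add these $2s$ pairs with weights $\varepsilon/|\eta_k^\pm|$, taking the total added weight from $(\alpha,0)$. This is possible for small $\varepsilon>0$. The new terms cancel in (12), so the vector $r$ in (11) is still stagnant.

We verify the inequality in (5). In each block, the reflection $2vv^T-I$ commutes with the symmetric part of $G_\lambda$ and anticommutes with its skew-symmetric part. Let $J$ be the direct sum of these reflections. Then $Jr=r$ and $JGJ=G^T$, so
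$$r^TQ_p^2r=(Q_pr)^TJ(Q_pr).$$
It suffices to show that for $0\ne p\in\mathbb P_{s-1}$, the vector $Q_pr$ has a nonzero component in both eigenspaces of $J$.

Choose $k$ with $p(\xi_k)\ne0$. In the two corresponding blocks,
$$Q_pv=\big(p(1)-\eta_k^\pm p(\xi_k)\big)v-p(\xi_k)v',\qquad v'=\tfrac12(G_{\xi_k}-G_{\xi_k}^T)v.$$
Here $v'\perp v$ and $\|v'\|=\sqrt{\omega(\xi_k)}/2>0$. Thus the second term is nonzero, and the first is nonzero for at least one sign. This proves (5).

Take $\mathbf b=\mathcal P(0;r;0)$. The residual of $\mathcal P^{-1}\mathbf b$ is $(\mathcal P-\mathcal B)(0;r;0)=(0;r;0)$. The reduced matrix and initial residual depend continuously on the data, so Lemma 3 gives failure on a neighborhood of these data.

Replacing $K=A^{-1}$ by $(1-t)K+\frac t2(\mu+\theta)I$, with small $t>0$, shows that this neighborhood meets the open set $\mu S\prec\Sigma\prec\theta S$. The intersection is the required set. ∎

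**Remark 1.** Consider any SPD matrix $\Sigma$, together with
$$\begin{pmatrix}\Sigma&C^T\\C&0\end{pmatrix}\quad\text{and its constraint preconditioner}\quad\begin{pmatrix}S&C^T\\C&0\end{pmatrix}.$$
On residuals $(S^{1/2}r;0)$, the right-preconditioned matrix acts as $r\mapsto(I-\Pi+K\Pi)r=Tr$, with $K=S^{-1/2}\Sigma S^{-1/2}$; compare [16]. Hence Theorem 1 and Corollary 1 also hold for classical constraint preconditioning, with initial guesses satisfying the constraint and with the $S^{-1}$-norm.

## 4 Implementation of the restarted method

A feasible start costs one application of $\mathcal P^{-1}$. After that, only the $S^{-1}$ inner product on the middle block is needed. By Theorem 1, any prescribed restart length can be made safe by scaling $S$ so that $\lambda_{\max}(S^{-1}\Sigma)\le\theta_s$.

The choice $S=\operatorname{diag}(B\operatorname{diag}(A)^{-1}B^T)$ is used in [1] for quadratic programs. For diagonal $A$, the required restart length is then determined by sparsity alone.

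**Corollary 2.** *Consider all systems in which $A$ is diagonal, each column of $B$ has at most $k$ nonzero entries, and $S=\operatorname{diag}(\Sigma)$. GMRES($s$) converges for all of them, from all feasible initial guesses, if and only if*
$$k\le2s+2\quad(s\text{ odd}),\qquad k\le2s+1\quad(s\text{ even}).$$

*Proof.* By Lemma 4, the condition is $k\le\theta_s$. The Cauchy–Schwarz inequality, applied to each column of $B$, gives $\Sigma\preceq kS$. Sufficiency follows from Theorem 1(a).

Let $k>\theta_s$ and fix $\theta'\in(\theta_s,k)$. For small $\mu>0$, the length $s$ is unsafe for $(\mu,\theta')$, and $\theta:=k-(k-1)\mu\ge\theta'$. Hence $s$ is unsafe for $(\mu,\theta)$. Take the stagnating example (11), whose matrix $K$ has only the eigenvalues $\mu$ and $\theta$.

Let $\mathbf 1\in\mathbb R^k$ be the vector of ones. The matrix $K_0=\mu I+(1-\mu)\mathbf 1\mathbf 1^T$ has unit diagonal and the same two eigenvalues. A direct sum of sufficiently many copies of $K_0$ therefore equals $U(K\oplus K')U^T$ for some orthogonal $U$ and symmetric $K'$.

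Use $A=I$, $B=\bigoplus K_0^{1/2}$ and the constraint matrix $(C\ \ 0)U^T$. Then $S=I$, the sparsity condition holds, and the reduced residual $U(r;0)$ is stagnant. ∎

For initial guesses that are not feasible, a restart length of order $\theta$ still suffices in the norm $\|\cdot\|_D$, and the rate can be given explicitly.

**Theorem 3.** *Let $(A,B,C,S)\in\mathcal C(\mu,\theta)$, and let $s\ge2$ be even with $s(s-2)>3\theta(\theta-1)$. From any initial guess, consecutive restart residuals satisfy $\|\mathbf r^+\|_D\le\rho\|\mathbf r\|_D$, where*
$$\rho=\frac{1+(\theta-1)\mu}{1+s(s-2)\mu/(3\theta)}<1.$$

*Proof.* Put $k=s-1$ and $t=1-\lambda=\theta\sin^2\psi$, with $0\le\psi\le\pi/2$. Since $k$ is odd,
$$u(\lambda)=\frac{\sin k\psi}{k\sin\psi}$$
is a polynomial of degree $(s-2)/2$ with $u(1)=1$. The classical identity
$$g(\psi):=k^2\csc^2k\psi-\csc^2\psi=\sum_{j=1}^{k-1}\csc^2(\psi+j\pi/k)$$
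shows that the even function $g$ is convex for $|\psi|<\pi/k$. Its minimum there is $g(0)=(k^2-1)/3$. On $[\pi/(2k),\pi/2]$, the first expression gives $g\ge g(\pi/(2k))$. Since $u^{-2}=1+g\sin^2\psi$ wherever $u\neq0$, we obtain
$$u(1-t)^2\le\frac1{1+s(s-2)t/(3\theta)},\qquad0\le t\le\theta.\tag{14}$$

The matrix $\mathcal G^2u(\mathcal G)^2$ is an admissible residual polynomial for one cycle. By (2) and (3), its norm is at most $\|EZu(M)\|\,\|F^TZu(M)\|$. Moreover,
$$E^2\preceq FF^T=I-K+K^2\preceq I+(\theta-1)K.$$
The square of each factor is therefore at most
$$\max_{\mu\le t\le\theta}u(1-t)^2\big(1+(\theta-1)t\big).$$
Insert (14). The resulting quotient decreases in $t$ by the assumption on $s$, and its value at $\mu$ is $\rho$. ∎

**Remark 2.** Let $\theta\ge1$ and allow arbitrary initial guesses in the norm $\|\cdot\|_D$. By Theorems 1 and 3, the shortest restart length that works for all systems with $\Sigma\preceq\theta S$ lies between $\theta/2-1$ and $\sqrt3\,\theta+3$.

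We close this section with the most common implementation, which uses a zero initial guess and the Euclidean norm. In that setting no restart length is reliable, however close $S$ is required to be to $\Sigma$.

**Theorem 4.** *For every $s\ge1$ and $0<\varepsilon<1/3$, there is a nonempty open set of data satisfying $(1-\varepsilon)S\prec\Sigma\prec(1+\varepsilon)S$ on which Euclidean GMRES($s$), right-preconditioned by $\mathcal P$ and started at zero, does not converge to the solution. This set contains data with $S=I$.*

*Proof.* Let $d=2s$ and choose distinct $\lambda_1,\dots,\lambda_d\in(-\varepsilon,\varepsilon)$. Define $\ell_j$ as in (13) for these $d$ nodes. Then $|\ell_j|\ge1$, so $t_j=2d\ell_j-\lambda_j$ is nonzero. With $n=m=d+1$, take
$$A=\operatorname{diag}\Big(\frac{1-\lambda_j}{t_j^2}\Big)\oplus1,\qquad B=\operatorname{diag}\Big(\frac{1-\lambda_j}{t_j}\Big)\oplus1,\qquad C=(0,\dots,0,1),\qquad S=I.$$
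Then $\Sigma=\operatorname{diag}(1-\lambda_j)\oplus1$ and $BA^{-1}=\operatorname{diag}(t_j)\oplus1$.

Put $\mathcal T=\mathcal B\mathcal P^{-1}$ and $\mathbf b=(v;v;0)$, where $v=(1;\dots;1;0)$. As in Lemma 1,
$$(I-\mathcal T)(r_1;r_2;0)=\big(0;BA^{-1}r_1+(I-\Sigma)\Pi r_2;0\big).$$
Consequently,
$$\mathbf b^T(I-\mathcal T)^{k+1}\mathbf b=\sum_j(t_j+\lambda_j)\lambda_j^k=2d=\|\mathbf b\|^2,\qquad0\le k<d.$$
Hence $\mathbf b^T\mathcal T^j\mathbf b=0$ for $1\le j\le2s$.

Let $q\in\mathbb P_s$ be nonzero with $q(0)=0$. Then $\mathbf b^Tq(\mathcal T)\mathbf b=\mathbf b^Tq(\mathcal T)^2\mathbf b=0$. Write $q(t)=t^jp(t)$ with $p(0)\ne0$. Since $\mathbf b^Tp(\mathcal T)\mathbf b=p(0)\|\mathbf b\|^2\ne0$ and $\mathcal T$ is nonsingular, $q(\mathcal T)\mathbf b\ne0$. Thus (5) holds, and Lemma 3 completes the proof. ∎

## 5 Examples

**Example 1.** For $\mu=0$ and $\theta=\theta_s$, the first three polynomials of Lemma 6 are listed below, with $t=(\lambda+3)/4$. In each case (4) can be read from the last column.

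| $s$ | $\theta_s$ | $u$ | $1-\Psi_u$ |
|---|---|---|---|
| 1 | 4 | $1$ | $(1-\lambda)^2/4$ |
| 2 | 5 | $t$ | $(1-\lambda)^2(\lambda+4)(\lambda+7)/64$ |
| 3 | 8 | $3t^2-2t$ | $(1-t)^2(6t^2+2t-1)^2$ |

**Example 2.** Let $\mu=0.01$ and $\theta=100$. Then $\Lambda_{33}\approx1.013$ and $\Lambda_{34}\approx0.994$, so the shortest safe restart length is 34.

For comparison, inserting the scaled Chebyshev polynomial of degree $s-1$ into (3) gives the residual bound
$$\frac{\theta-1}{\cosh\big((s-1)\operatorname{arccosh}\frac{\theta+\mu}{\theta-\mu}\big)}.$$
It falls below 1 only for $s\ge266$. As $\mu\to0$ this requirement grows without bound, whereas $s=49$ remains safe by Theorem 1(a).

**Example 3.** Restarted GMRES can stagnate even when the stationary iteration converges quickly. Take $B=I$, $S=2I$, $C=(0\ \ 0\ \ 1)$ and
$$A^{-1}=\begin{pmatrix}1&0&-8\\0&3&2\\-8&2&66\end{pmatrix},\qquad\text{so that}\qquad T=\begin{pmatrix}1/2&0&0\\0&3/2&0\\-4&1&1\end{pmatrix}.$$
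The stationary iteration has spectral radius $1/2$. For $r=(1;1;1)$, both $Tr=(1/2;3/2;-2)$ and $T^2r=(1/4;9/4;-5/2)$ are orthogonal to $r$. Thus Euclidean GMRES(2), with $\mathbf b=(0;r;0)$ and zero initial guess, makes no progress.

## 6 Conclusions

We determined the restart lengths for which GMRES with the exact preconditioner $\mathcal P$ converges throughout a class of spectrally equivalent Schur complement approximations. For feasible initial guesses and the $S^{-1}$-norm, the constant 2 of the stationary method is replaced by $2s+2$ for odd $s$, and by the number $\theta_s\in[2s+1,2s+2)$ for even $s$. Beyond these constants, failure occurs on open sets of problems.

For arbitrary initial guesses in the norm $\|\cdot\|_D$, the required restart length is still of order $\theta$, though we have not found its exact constant. With a zero initial guess and the Euclidean norm, no positive tolerance on the accuracy of $S$ makes a fixed restart length reliable.

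## References

[1] H. Aslani, D.K. Salkuyeh, F.P.A. Beik, On the preconditioning of three-by-three block saddle point problems, arXiv:2003.10522.

[2] F. Bakrani Balani, L. Bergamaschi, Á. Martínez, M. Hajarian, Some preconditioning techniques for a class of double saddle point problems, arXiv:2307.00525.

[3] R. Bhatia, C. Davis, A better bound on the variance, Amer. Math. Monthly 107 (2000) 353–357.

[4] H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156.

[5] D. di Serafino, D. Orban, Constraint-preconditioned Krylov solvers for regularized saddle-point systems, arXiv:1910.02552.

[6] S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345–357.

[7] M. Embree, The tortoise and the hare restart GMRES, SIAM Rev. 45 (2003) 259–266.

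[8] M. Embree, Extending Elman's bound for GMRES, arXiv:2312.15022.

[9] N. Gould, D. Orban, T. Rees, Projected Krylov methods for saddle-point systems, SIAM J. Matrix Anal. Appl. 35 (2014) 1329–1343.

[10] J.F. Grcar, Operator coefficient methods for linear equations, Report SAND89-8691, Sandia National Laboratories, 1989.

[11] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465–469.

[12] N. Huang, C.-F. Ma, Spectral analysis of the preconditioned system for the 3×3 block saddle point problem, Numer. Algor. 81 (2019) 421–444.

[13] S. Karlin, Representation theorems for positive functions, J. Math. Mech. 12 (1963) 599–617.

[14] C. Keller, N.I.M. Gould, A.J. Wathen, Constraint preconditioning for indefinite linear systems, SIAM J. Matrix Anal. Appl. 21 (2000) 1300–1317.

[15] L. Lukšan, J. Vlček, Indefinitely preconditioned inexact Newton method for large sparse equality constrained non-linear programming problems, Numer. Linear Algebra Appl. 5 (1998) 219–247.

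[16] M. Rozložník, V. Simoncini, Krylov subspace methods for saddle point problems with indefinite preconditioning, SIAM J. Matrix Anal. Appl. 24 (2002) 368–391.

[17] V. Simoncini, D.B. Szyld, New conditions for non-stagnation of minimal residual methods, Numer. Math. 109 (2008) 477–487.

[18] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

[19] E. Vecharynski, J. Langou, Any decreasing cycle-convergence curve is possible for restarted GMRES, arXiv:0907.3573.
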